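# The Optimal Size of 1-way Quantum Automata That Remember the Last Letter

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the language $L_n=\{wa : w\in\{a,b\}^*,\ |w|\le n\}$, for which Ambainis, Nayak, Ta-Shma and Vazirani showed that 1-way quantum finite automata must be far larger than deterministic ones. We prove that, for every fixed success probability $1/2<p<1$, the smallest measure-many 1-way quantum automaton for $L_n$ has $\Theta(\sqrt n\,2^{(1-H(p))n})$ states. Thus Nayak's entropy bound has the right exponent, and the size is determined up to a constant factor. We then allow any fixed finite set of questions to be asked about the last letter, and show that the optimal exponent is an infimum of Holevo capacities. For classical reversible (doubly stochastic) automata it is the corresponding infimum of Shannon capacities. The two exponents differ already for equality on three letters at $p=0.55$. Using a recent communication separation of Gavinsky, we show that their ratio is unbounded as the alphabet grows.

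## 1 Introduction

A machine that evolves reversibly cannot overwrite its memory. If it must always know the last symbol it has read, the earlier symbols pile up as garbage. Ambainis, Nayak, Ta-Shma and Vazirani [1] showed that neither superposition nor a bounded probability of error removes this difficulty. The language

$$L_n=\{wa : w\in\{a,b\}^*,\ |w|\le n\}$$

has a deterministic automaton with $O(n)$ states, but every 1-way quantum finite automaton (QFA) that recognizes it with constant probability $p>1/2$ has $2^{\Omega(n/\log n)}$ states. Nayak [14] improved the bound to $\Omega(2^{(1-H(p))n}/n)$, where $H$ is the binary entropy function. The upper bound in [1] comes from storing the entire input, which takes about $2^n$ states.

The exponent $1-H(p)$ is also the optimal rate of random access codes [1, 14]. However, a good code does not give a small automaton. The encoder of a code sees the whole string and may throw its workspace away. An automaton must be ready to answer after every letter, and it keeps its workspace. It is therefore conceivable that automata need a larger exponent than codes do.

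Our main question is how far the lower bound for $L_n$ can be improved. We answer it up to a constant factor.

**Theorem 1.1.** *Fix $1/2<p<1$. The smallest QFA that recognizes $L_n$ with probability $p$ has*

$$\Theta\big(\sqrt n\;2^{(1-H(p))n}\big)$$

*states, where the constants depend only on $p$.*

The lower bound improves Nayak's by a factor of order $n^{3/2}$. The main contribution is the upper bound: we know of no earlier automaton with the exponent $1-H(p)$. The closest construction we know is that of Cooper and Ellis [4], who found adaptive covering codes within a factor $O(\sqrt{\log\log n})$ of the sphere bound. Such codes control only the total number of errors. We must control the error at every position, on every input, with a unitary online encoder.

The same proofs settle the length of *serial encodings*. These were introduced in [1], and their decoder for each bit is told all the later bits.

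**Theorem 1.2.** *Fix $1/2<p<1$. The shortest quantum serial encoding of $m$ bits with worst-case success probability $p$, without shared randomness or entanglement, has $(1-H(p))m+\frac12\log m+O(1)$ qubits.*

We next ask what determines the exponent when other questions are asked about the last letter. Let $\Sigma$ and $\Gamma$ be disjoint finite alphabets. For a total function $f:\Sigma\times\Gamma\to\{0,1\}$, put

$$L_n(f)=\{w\sigma q : w\in\Sigma^*,\ |w|\le n,\ \sigma\in\Sigma,\ q\in\Gamma,\ f(\sigma,q)=1\}.$$

**Definition 1.1.** An *encoding for $f$ with success $p$* consists of finite-dimensional density matrices $\rho_\sigma$ and two-outcome measurements $\mathcal O_q$ such that, for all $\sigma$ and $q$, applying $\mathcal O_q$ to $\rho_\sigma$ returns $f(\sigma,q)$ with probability at least $p$. Its *capacity* is

$$\max_\pi\Big[S\Big(\sum_\sigma\pi_\sigma\rho_\sigma\Big)-\sum_\sigma\pi_\sigma S(\rho_\sigma)\Big],$$

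where $\pi$ ranges over distributions on $\Sigma$ and $S$ is the von Neumann entropy. Let $\chi_p(f)$ be the infimum of the capacity over these encodings. Let $c_p(f)$ be the infimum over those in which every $\rho_\sigma$ is diagonal.

By a *classical reversible automaton* we mean a probabilistic automaton with doubly stochastic transitions, which may halt in the same way as a QFA.

**Theorem 1.3.** *Fix $f$ and $1/2<p<1$. The smallest QFA that recognizes $L_n(f)$ with probability $p$ has $2^{\chi_p(f)n+o(n)}$ states. The smallest classical reversible automaton that does so has $2^{c_p(f)n+o(n)}$ states.*

Related entropic quantities describe the work needed to implement quantum processes [7] and to run online quantum agents [19]. Those results concern energy, whereas Theorem 1.3 counts the states of a closed automaton that must be correct on every input.

Quantum random access codes have no advantage in rate over classical ones. We finish by showing that quantum automata do have such an advantage over classical reversible automata.

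**Theorem 1.4.**

1. *If $f$ is equality on three letters and $p=0.55$, then $\chi_p(f)<0.0138$ and $c_p(f)>0.0140$.*
2. *For every fixed $1/2<p<1$, there is a family of total functions $f_\ell$ on $\ell$ input bits, with $\ell\to\infty$, such that $\chi_p(f_\ell)=O(\sqrt\ell)$ and $c_p(f_\ell)=\Omega(\ell)$.*

The second part relies on Gavinsky's separation of quantum and classical one-way communication for total functions [8].

## 2 Technical preliminaries

Logarithms are to base 2. Throughout, $1/2<p<1$ is fixed, and

$$\delta=1-p,\qquad \beta=2p-1,\qquad h=H(p),\qquad m=n+1.$$

Implied constants may depend on $p$, and $m$ is assumed large. We write $x\in(1\pm\epsilon)y$ for $|x-y|\le\epsilon y$.

We use the measure-many QFAs of Kondacs and Watrous [13], as in [1]. The basis states are divided into accepting, rejecting and non-halting states, with projections $\Pi_{\rm acc}$, $\Pi_{\rm rej}$ and $\Pi$. The automaton starts in a basis state $|q_0\rangle$ and reads its input between end markers $\vdash$ and $\dashv$. On a symbol $\sigma$ it applies a unitary $U_\sigma$ and then measures $\{\Pi_{\rm acc},\Pi_{\rm rej},\Pi\}$, halting on either of the first two outcomes. It recognizes a language with probability $p$ if it accepts each member, and rejects each non-member, with probability at least $p$. To specify a QFA, it suffices to give each $U_\sigma$ as an isometry on the non-halting subspace.

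A *bistochastic automaton* [9] has a unital quantum channel $\Phi_\sigma$ in place of each $U_\sigma$. This model contains QFAs, Nayak's enhanced QFAs and classical reversible automata. The last are called DH-PRA in [9].

We need three standard facts.

**Fact 2.1.** *If $\Psi$ is a unital channel, $M$ is Hermitian and $\varphi$ is convex, then $\operatorname{tr}\varphi(\Psi(M))\le\operatorname{tr}\varphi(M)$. In particular, $\Psi$ does not decrease entropy.*

Indeed, the eigenvalues of $\Psi(M)$ are obtained from those of $M$ by a doubly stochastic matrix. The adjoint $\Psi^*$ is again a unital channel.

**Fact 2.2** (Hoeffding [11]). *Order $N$ items, some of them marked, uniformly at random. If $X$ counts the marked items among the first $j$, where $0<j<N$, then for $z\ge0$,*

$$\Pr[\,|X-\mathbb EX|\ge z\,]\le 2\exp\big(-2z^2/\min(j,N-j)\big).$$

**Fact 2.3** (Dasgupta and Gupta [5]). *Let $\psi\in\mathbb R^D$, let $P$ project onto a uniformly random $d$-dimensional subspace, and let $0<\epsilon\le1/2$. Then $\|P\psi\|^2\in(1\pm\epsilon)\frac dD\|\psi\|^2$, except with probability at most $2e^{-\epsilon^2d/6}$.*

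## 3 The lower bound

Nayak's proof follows the entropy of the state forward in time. We instead follow an observable backward in time, and measure its spectrum with a cubic test function. For scalar sums, such functions were used by Eaton [6] and Pinelis [17] to sharpen the Chernoff bound. We first prove the matrix inequality that we need.

Let $\mathcal F$ be the class of nonnegative $C^2$ functions on $\mathbb R$ whose second derivative is nonnegative and convex. It is preserved by the operator

$$(T\varphi)(y)=\tfrac12\big(\varphi(y+1)+\varphi(y-1)\big).$$

**Lemma 3.1.** *If $\varphi\in\mathcal F$, the matrices $M$ and $A$ are Hermitian, and $\|A\|\le1$, then*

$$\tfrac12\big(\operatorname{tr}\varphi(M+A)+\operatorname{tr}\varphi(M-A)\big)\le\operatorname{tr}(T\varphi)(M).$$

**Proof.** Put $u(s,t)=\operatorname{tr}\varphi(M+sI+tA)$. In an eigenbasis of $M+sI+tA$, with eigenvalues $\lambda_i$, the standard differentiation formula (see [3, §V.3]) gives

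$$u_{ss}=\sum_i\varphi''(\lambda_i),\qquad u_{tt}=\sum_{i,j}|A_{ij}|^2\,\frac{\varphi'(\lambda_i)-\varphi'(\lambda_j)}{\lambda_i-\lambda_j}.$$

The quotient is read as $\varphi''(\lambda_i)$ when $\lambda_i=\lambda_j$. These formulas, and the fact that $u$ is $C^2$, extend from polynomials to $\varphi$ by approximation in $C^2$ on a compact interval.

The quotient is the average of $\varphi''$ between $\lambda_i$ and $\lambda_j$. By convexity it is at most $\frac12(\varphi''(\lambda_i)+\varphi''(\lambda_j))$. Hence

$$u_{tt}\le\sum_i(A^2)_{ii}\,\varphi''(\lambda_i)\le u_{ss}.$$

The function $g(y,z)=u(\frac{y+z}2,\frac{y-z}2)$ therefore has $g_{yz}=\frac14(u_{ss}-u_{tt})\ge0$. Integrating over $[-1,1]^2$ gives $u(1,0)+u(-1,0)\ge u(0,1)+u(0,-1)$, which is the claim. ∎

Our test function is $\varphi_m(y)=\max(0,\,y-\beta m+1)^3$. It lies in $\mathcal F$, and it is at least 1 for $y\ge\beta m$.

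**Lemma 3.2.** $\displaystyle\sum_{j=0}^m(T^j\varphi_m)(0)=O\big(2^{-(1-h)m}/\sqrt m\big)$.

**Proof.** Let $X_j$ be a sum of $j$ independent uniform signs, so that $(T^j\varphi_m)(0)=\mathbb E\varphi_m(X_j)$. Let $Y_j$ be a sum of $j$ independent signs, each positive with probability $p$. With $e^{2\lambda}=p/\delta$,

$$\Pr[X_j=y]=(\cosh\lambda)^je^{-\lambda y}\Pr[Y_j=y].$$

We have $\Pr[Y_j=y]=O(1/\sqrt{j+1})$ and $\sum_{y\in\mathbb Z}\varphi_m(y)e^{-\lambda y}=O(e^{-\lambda\beta m})$. Since $\cosh\lambda>1$, the sum over $j$ is $O\big((\cosh\lambda)^me^{-\lambda\beta m}/\sqrt m\big)$. Finally, $e^{-\lambda\beta}\cosh\lambda=\frac12p^{-p}\delta^{-\delta}=2^{-(1-h)}$. ∎

**Theorem 3.1.** *Every bistochastic automaton that recognizes $L_n$ with probability $p$ has $\Omega(\sqrt m\,2^{(1-h)m})$ states.*

**Proof.** Let the automaton have $d$ states, and identify $a$ with $+1$ and $b$ with $-1$. Its unnormalized states just before each measurement are

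$$\omega_\emptyset=\Phi_\vdash(|q_0\rangle\langle q_0|),\qquad \omega_{x\sigma}=\Phi_\sigma(\Pi\omega_x\Pi).$$

Put $Z=\Pi_{\rm acc}-\Pi_{\rm rej}$ and $A=Z+\Pi\,\Phi_\dashv^*(Z)\,\Pi$. The two terms of $A$ act on orthogonal subspaces, so $\|A\|\le1$.

On input $x$, the probability of acceptance minus that of rejection is $\operatorname{tr}(A\omega_x)+\sum_y\operatorname{tr}(Z\omega_y)$, where $y$ ranges over the proper prefixes of $x$. The words $xa$ and $xb$ have the same proper prefixes. Thus

$$\tfrac12\operatorname{tr}\big(A(\omega_{xa}-\omega_{xb})\big)\ge\beta\qquad\text{whenever }|x|<m.$$

Define $M_0=0$ and

$$N_j=\tfrac12\sum_{\sigma=\pm1}\Phi_\sigma^*(M_j+\sigma A),\qquad M_{j+1}=\Pi N_j\Pi.$$

Then $\operatorname{tr}(M_{j+1}\omega_x)=\frac12\sum_\sigma\operatorname{tr}((M_j+\sigma A)\omega_{x\sigma})$. By induction, $\operatorname{tr}(M_j\omega_x)\ge\beta j$ whenever $|x|+j\le m$. Hence $M_m$ has an eigenvalue at least $\beta m$.

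Let $\varphi\in\mathcal F$. Fact 2.1 for the measurement $\{\Pi,I-\Pi\}$, together with $\varphi\ge0$, gives

$$\operatorname{tr}\varphi(M_{j+1})\le\operatorname{tr}\varphi(N_j)+d\,\varphi(0).$$

The convexity of $M\mapsto\operatorname{tr}\varphi(M)$, Fact 2.1 and Lemma 3.1 give

$$\operatorname{tr}\varphi(N_j)\le\tfrac12\sum_\sigma\operatorname{tr}\varphi(M_j+\sigma A)\le\operatorname{tr}(T\varphi)(M_j).$$

Applying these inequalities $m$ times, we obtain

$$1\le\operatorname{tr}\varphi_m(M_m)\le d\sum_{j=0}^m(T^j\varphi_m)(0).$$

Lemma 3.2 completes the proof. ∎

## 4 The upper bound

Our automaton deliberately records the wrong letter about a $\delta$ fraction of the time. It reads the decision to err off its own garbage, and this uses up $h$ bits of garbage for each bit written. The idea resembles bits-back coding [10]. There are two obstacles to carrying it out.

- The amount of garbage used up fluctuates. Independent errors would cost an extra $\sqrt m$ or so in the exponent. We therefore fix the total number of errors, and keep their running count in a corridor.
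- On a fixed input the state is pure, so the garbage is not random. We use the fact that a single basis can split each of exponentially many vectors in almost exactly the desired proportions.

We deal with these in turn. The dimensions below obey a recursion of the kind used in Berlekamp's volume argument for searching with lies [2, 4].

### 4.1 The pattern of errors

Let $K=\lfloor\delta m\rfloor$ and $\kappa=K/m$, so that $\delta/2\le\kappa\le\delta$. Put

$$r(t)=\min(t,m-t),\qquad \gamma=\min\Big\{\frac{(1-h)\delta}4,\ \frac\beta4\Big\},\qquad \theta=\max\big\{e^{-2\gamma^2},\,2^{-(1-h)/8}\big\}.$$

Then $\gamma\le\kappa$, $\delta+\gamma<1/2$ and $\theta<1$. Fix a constant $c_0\ge2$ with $4e^{-4\gamma(c_0-2)}\le(1-\theta)/2$.

We consider lattice paths made of *flat* steps $(t,k)\to(t+1,k)$ and *rising* steps $(t,k)\to(t+1,k+1)$. A rising step will be an opportunity to err. The *corridor* consists of the integer points with $0\le t\le m$ and

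$$|k-\kappa t|\le\gamma\, r(t)+c_0.$$

For a point $v$, let $G(v)$ count the paths from $v$ to $(m,K)$ that stay in the corridor. Call $v$ *live* if it lies on such a path from $o=(0,0)$. For a live point $v=(t,k)$, put

$$z(v)=2^t\,G(v)/G(o).$$

Up to a constant factor, $z(v)$ will be the number of states assigned to $v$.

Call $(t,k)$ *central* if $|k-\kappa t|<1$. Take a uniformly random path from a central point to $(m,K)$, ignoring the corridor, and let $k_j$ be its height at time $j$. Then $|\mathbb Ek_j-\kappa j|<1$, and Fact 2.2 gives

$$\Pr\big[\,|k_j-\kappa j|>\gamma\,r(j)+c_0-1\,\big]\le2e^{-4\gamma(c_0-2)}\,\theta^{r(j)}.\tag{1}$$

The right-hand sides sum to at most $1/2$. Therefore

$$G(t,k)\ge\frac12\binom{m-t}{K-k}\qquad\text{for central }(t,k).\tag{2}$$

We also use the following consequence of Stirling's formula: if $0\le i\le j$ and $|i-\delta j|\le2$, then

$$\binom ji=\Theta\big(2^{hj}/\sqrt{j+1}\big).\tag{3}$$

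This applies to the binomial coefficient in (2).

**Lemma 4.1.** *The sum of $z(v)$ over all live points is $O(\sqrt m\,2^{(1-h)m})$. Every live point $v=(t,k)$ has $z(v)=\Omega(\theta^{-4t})$.*

**Proof.** A live point with $j=m-t$ has $K-k\le(\delta+\gamma)j+c_0$. Using (2) at $o$,

$$\sum_vz(v)\le\frac{2^{m+1}}{\binom mK}\ \sum_{j\ge0}2^{-j}\sum_{i\le(\delta+\gamma)j+c_0}\binom ji.$$

The series converges because $\delta+\gamma<1/2$. The first statement now follows from (3).

For the second, walk from $v$ to the first central point $v'=(t',k')$, using only flat steps if $k>\kappa t$ and only rising steps otherwise. Each step reduces the distance to the line $k=\kappa t$ by $\kappa$ or $1-\kappa$. Both numbers lie in $[\kappa,1)$, so we cannot jump over the central points. The half-width of the corridor falls by at most $\gamma\le\kappa$ per step, so we stay inside it. We arrive by time $m$ because $0\le K-k\le m-t$. Moreover,

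$$t'-t\le(\gamma t+c_0)/\kappa\le(1-h)t/2+O(1).$$

By (2) and (3),

$$G(v)\ge G(v')=\Omega\Big(2^{-ht'}\binom mK\Big)=\Omega\big(2^{-ht'}G(o)\big).$$

Thus $z(v)=\Omega(2^{t-ht'})=\Omega(2^{(1-h)t/2})=\Omega(\theta^{-4t})$. ∎

The uniform distribution on corridor paths from $o$ to $(m,K)$ is a Markov chain on the live points, with transition probabilities

$$P_{uv}=\frac{G(v)}{G(u)}=\frac{z(v)}{2z(u)}.$$

The automaton will follow this chain only approximately, and the inaccuracies will depend on its input. The next lemma shows that they do little harm.

**Lemma 4.2.** *There is a constant $c_1\ge1$ with the following property. Consider a Markov chain that starts at $o$ and uses the same steps, with transition probabilities at step $t$ in $(1\pm\theta^t)P_{uv}$. Then the probability $\mu_t$ that step $t$ rises satisfies*

$$\mu_t\le\delta+\alpha_t,\qquad\text{where }\ \alpha_t=c_1\big(\theta^{r(t)}+1/m\big).$$

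**Proof.** The product $\prod_t(1+\theta^t)$ is bounded, and $G(o)\ge\frac12\binom mK$. Hence the chain gives each path probability $O(1/\binom mK)$.

For $1\le t<m$, the difference $\mu_t-\mu_{t+1}$ is the probability that steps $t,t+1$ are (rising, flat), minus the probability that they are (flat, rising). Condition on the point $u=(t-1,k)$. Both patterns lead to $v=(t+1,k+1)$.

Suppose first that $(t,k)$ and $(t,k+1)$ both lie in the corridor. If $v$ is not live, both patterns have probability zero. If $v$ is live, both have probability between $(1-\theta^t)^2G(v)/G(u)$ and $(1+\theta^t)^2G(v)/G(u)$. So their probabilities differ by at most $4\theta^t$.

Otherwise, the height $k_t$ of the path at time $t$ satisfies $|k_t-\kappa t|>\gamma r(t)+c_0-1$. By (1) and the first paragraph, this has probability $O(\theta^{r(t)})$.

We conclude that $|\mu_t-\mu_{t+1}|=O(\theta^{r(t)})$. Put $\mu=\mu_{\lceil m/2\rceil}$. Summing a geometric series gives $|\mu_t-\mu|=O(\theta^{r(t)})$. Every path has exactly $K$ rising steps, so $\sum_t\mu_t=K$. Hence $m\mu=K+O(1)$, and the lemma follows. ∎

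### 4.2 The automaton

To cancel the excess $\alpha_t$, we record the correct letter on a fraction

$$\eta_t=\min\{1,\ 2\alpha_t/\delta\}$$

of the rising steps. Note that $\theta^t\le\eta_t\le1$ and $\sum_t\eta_t=O(1)$. Let $\Lambda_0$ be a sufficiently large constant, depending only on $p$, and put $\Lambda_t=(1+2\eta_t)\Lambda_{t-1}$. All the $\Lambda_t$ are $O(1)$.

**States.** For each live point $v=(t,k)$, take a real space $B_v=B_v^a\oplus B_v^b$ whose two halves have dimension $\lceil\Lambda_tz(v)/2\rceil$. Let $D_v=\dim B_v$, and let $W_t$ be the direct sum of the blocks at time $t$. The non-halting space is spanned by $W=\bigoplus_{t=0}^mW_t$. We add one accepting and one rejecting copy of $W$. By Lemma 4.1, there are $O(\sqrt m\,2^{(1-h)m})$ states in all.

The automaton starts at a basis vector of $B_o^b$, and $U_\vdash=I$. The right end marker sends every $B_v^a$ to its accepting copy and every $B_v^b$ to its rejecting copy. Either letter sends $W_m$ to its rejecting copy. It remains to define isometries $U_a,U_b:W_{t-1}\to W_t$ for $1\le t\le m$. We do this in increasing order of $t$.

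**Transitions.** Let $u$ be a live point at time $t-1$. Write $D_u=\sum_vd_{uv}$, where $v$ ranges over the one or two live successors of $u$, and $d_{uv}$ is an integer within 1 of $P_{uv}D_u$. Put $y_v=\Lambda_{t-1}z(v)/2$. Then

$$y_v\le P_{uv}D_u\le y_v+2,\qquad y_v-1\le d_{uv}\le y_v+3,\qquad y_v=\Omega(\Lambda_0\theta^{-4t}),\tag{4}$$

where the last constant does not depend on $\Lambda_0$.

We will choose an orthonormal basis of $B_u$ and divide it into sets $E_{uv}$ of size $d_{uv}$. If $u\to v$ rises, we also mark a subset $E'_{uv}\subseteq E_{uv}$ of size $\lceil\eta_td_{uv}\rceil$. For a letter $\sigma$, let $\bar\sigma$ be the other letter. The map $U_\sigma$ sends the chosen basis vectors of $W_{t-1}$ to distinct basis vectors of $W_t$, as follows.

- If $u\to v$ is flat, $E_{uv}$ goes into $B_v^\sigma$.
- If $u\to v$ rises, $E'_{uv}$ goes into $B_v^\sigma$, and the rest of $E_{uv}$ goes into $B_v^{\bar\sigma}$.

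There is room for this. A point $v$ has at most one flat and one rising predecessor. By (4), each half of $B_v$ receives at most $(1+\eta_t)y_v+7$ vectors. For large $\Lambda_0$ we have $\eta_ty_v\ge7$, so this number is at most $(1+2\eta_t)y_v=\Lambda_tz(v)/2$.

**The choice of bases.** The earlier transitions have already fixed the states reached on the $2^{t-1}$ words of length $t-1$. Let $\psi$ range over their components in $B_u$. Let $E$ range over the at most three sets $E_{uv}$ and $E'_{uv}$, and let $\Pi_E$ project onto the span of $E$. We require

$$\|\Pi_E\psi\|^2\in\big(1\pm\theta^t/3\big)\,\frac{|E|}{D_u}\,\|\psi\|^2\qquad\text{for all such }\psi\text{ and }E.\tag{5}$$

By (4), $|E|=\Omega(\Lambda_0\theta^{-3t})$. By Fact 2.3, a uniformly random basis violates (5) with probability at most

$$6\cdot2^{t-1}\exp\big(-\Omega(\Lambda_0\theta^{-t})\big).$$

For large $\Lambda_0$ this is below 1 for every $t\ge1$. We fix a basis that satisfies (5).

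**Claim 4.1.** *The automaton recognizes $L_n$ with probability $p$.*

**Proof.** The empty word and all words longer than $m$ are rejected with certainty. Fix $x\in\{a,b\}^m$. It suffices to show that, after $x_1\cdots x_t$, the component in $\bigoplus_vB_v^{\bar x_t}$ has squared norm at most $\delta$.

Call the squared norm of a component its weight. Distinct sets $E_{uv}$ have orthogonal images. The weights of the blocks therefore evolve exactly as the distribution of a Markov chain, which depends on $x$. Its probability of moving from $u$ to $v$ is the fraction of the weight of $B_u$ that lies in the span of $E_{uv}$. If $B_u$ has weight zero, we take this probability to be $P_{uv}$.

For large $\Lambda_0$, (4) gives $d_{uv}/D_u\in(1\pm\theta^t/3)P_{uv}$. Together with (5), this puts the transition probabilities in $(1\pm\theta^t)P_{uv}$. By Lemma 4.2, the weight that rises at step $t$ is at most $\delta+\alpha_t$.

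Only unmarked rising weight reaches the wrong half. If $\eta_t=1$, there is none. Otherwise, (5) shows that the marked fraction of the rising weight is at least

$$\eta_t\,\frac{1-\theta^t/3}{1+\theta^t/3}\ge\frac{\eta_t}2.$$

The weight in the wrong half is then at most

$$(1-\eta_t/2)(\delta+\alpha_t)\le\delta+\alpha_t-\delta\eta_t/2=\delta.\qquad∎$$

Together with Theorem 3.1, this proves Theorem 1.1.

### 4.3 Serial encodings

A serial encoding assigns a density matrix $\rho_x$ on $\mathbb C^d$ to each $x\in\{a,b\}^m$. For every $t$, some measurement that depends only on $t$ and $x_{t+1}\cdots x_m$ must return $x_t$ with probability at least $p$.

**Proof of Theorem 1.2.** For the upper bound, encode $x$ by the state in $W_m$ that our automaton reaches on $x$. The decoder knows the isometry $U_{x_m}\cdots U_{x_{t+1}}:W_t\to W_m$. It measures the projection onto the image of the halves $B_v^a$ at time $t$. The proof of Claim 4.1 shows that it succeeds with probability at least $p$.

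For the lower bound, again regard the letters as signs. Each decoder gives a Hermitian matrix $A_t(x_{t+1},\dots,x_m)$ of norm at most 1, whose expectation is that of the answer. Put

$$M_x=\sum_tx_t\,A_t(x_{t+1},\dots,x_m).$$

Then $\operatorname{tr}(M_x\rho_x)\ge\beta m$, so $\operatorname{tr}\varphi_m(M_x)\ge1$. Average over $x_1,x_2,\dots,x_m$ in this order, applying Lemma 3.1 each time. This gives $1\le d\,(T^m\varphi_m)(0)$, and Lemma 3.2 yields $d=\Omega(\sqrt m\,2^{(1-h)m})$. ∎

## 5 Extension to general functions

We now prove Theorem 1.3. The lower bound is Nayak's entropy argument [14], with the distribution of each letter chosen to suit the current state.

**Lemma 5.1.** *If a bistochastic automaton with $d$ states recognizes $L_n(f)$ with probability $p$, then $(m+1)d\ge2^{m\chi_p(f)}$. If the automaton is classical, then $(m+1)d\ge2^{mc_p(f)}$.*

**Proof.** We first defer halting, much as in [1]. Take the direct sum of $m+1$ copies $X_0,\dots,X_m$ of the state space. Let $\Psi_{t,\sigma}$ be the following channel.

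1. Measure which copy is occupied, and whether the state is accepting, rejecting or non-halting.
2. Swap the halting subspaces of $X_0$ and $X_t$.
3. Apply $\Phi_\sigma$ to the part in $X_0$.

This channel is unital. Start with $\omega_0=\Phi_\vdash(|q_0\rangle\langle q_0|)$ in $X_0$, and apply $\Psi_{t,x_t}$ for the successive letters $x_t$ of a word $x\in\Sigma^*$ with $|x|\le m$. The resulting state retains every decision already made. The automaton's answer on $xq$ is therefore the outcome of a measurement on this state that depends only on $q$.

Suppose that $\omega_{t-1}$ is a mixture of the states for words of length $t-1$, where $t\le m$. Then the states $\Psi_{t,\sigma}(\omega_{t-1})$ form an encoding for $f$ with success $p$. Let $\pi$ attain its capacity, and put $\omega_t=\sum_\sigma\pi_\sigma\Psi_{t,\sigma}(\omega_{t-1})$. By Fact 2.1,

$$S(\omega_t)\ge\chi_p(f)+\sum_\sigma\pi_\sigma S\big(\Psi_{t,\sigma}(\omega_{t-1})\big)\ge\chi_p(f)+S(\omega_{t-1}).$$

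Hence $m\chi_p(f)\le S(\omega_m)\le\log((m+1)d)$. For a classical automaton all these states are diagonal, so $c_p(f)$ may replace $\chi_p(f)$. ∎

For the upper bound we use a theorem of Schumacher and Westmoreland [18]. The capacity of a family $(\rho_\sigma)$ equals $\min_\tau\max_\sigma S(\rho_\sigma\|\tau)$, where $S(\rho\|\tau)=\operatorname{tr}\rho(\log\rho-\log\tau)$. The minimum is attained at the average state of an optimal distribution $\pi$.

**Lemma 5.2.** *Some QFA with at most $2^{m\chi_p(f)+o(m)}$ states recognizes $L_n(f)$ with probability $p$. So does some classical reversible automaton with at most $2^{mc_p(f)+o(m)}$ states.*

**Proof.** Fix $0<s<1$. In this proof, constants may depend on $f$ and $s$. Take an encoding $(\tilde\rho_\sigma)$ with success $p$ and capacity at most $\chi_p(f)+s$, and let $\tilde\tau$ attain the minimum above. Put

$$\rho_\sigma=(1-s)\tilde\rho_\sigma\oplus s\,|\sigma\rangle\langle\sigma|,\qquad \tau=(1-s)\tilde\tau\oplus s\,I/|\Sigma|.$$

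The new encoding has success $p'=p+s(1-p)>p$, and

$$S(\rho_\sigma\|\tau)\le\chi':=\chi_p(f)+s+s\log|\Sigma|.$$

Let $R$ be the support of $\tau$, which contains the support of every $\rho_\sigma$. Take spectral decompositions with positive eigenvalues,

$$\tau=\sum_j\tau_j|g_j\rangle\langle g_j|,\qquad \rho_\sigma=\sum_i\lambda_{\sigma i}|e_{\sigma i}\rangle\langle e_{\sigma i}|,$$

and define the integers

$$k_j^+=\big\lceil s^{-1}\log(1/\tau_j)\big\rceil+1,\qquad k_{\sigma i}^-=\big\lfloor s^{-1}\log(1/\lambda_{\sigma i})\big\rfloor-1.$$

*A random automaton.* Let $V_k$ be a space of dimension $D_k=\lceil2^{sk}\rceil$. We call $k$ its level. Put $J=\lceil m^{2/3}\rceil$, and let $\mathcal I$ be the set of integers in $[J,\ 3J+m(\chi'/s+4)]$. For $0\le t\le m$, let $W_t$ be a copy of $\bigoplus_{k\in\mathcal I}R\otimes V_k$. The left end marker prepares $g_1$, tensored with a basis vector of $V_{2J}$, in $W_0$.

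A letter $\sigma\in\Sigma$ acts on $W_{t-1}$ by three successive isometries.

1. Embed each $g_j\otimes V_k$ in $V_{k+k_j^+}$, sending distinct basis vectors to distinct basis vectors. There is room, since for large $k$,
$$\sum_jD_{k-k_j^+}\le2^{s(k-1)}+\dim R\le D_k.$$
2. Apply a uniformly random signed permutation to each $V_k$, independently for every $t$ and $k$.
3. Divide the basis of $V_k$ into parts whose sizes are within 1 of $\lambda_{\sigma i}D_k$. Send part $i$ to distinct basis vectors of $e_{\sigma i}\otimes V_{k-k_{\sigma i}^-}$. There is room, since for large $k$,
$$D_{k-k_{\sigma i}^-}\ge2^s\lambda_{\sigma i}2^{sk}\ge\lambda_{\sigma i}D_k+1.$$

Components whose final level is in $\mathcal I$ are placed in $W_t$. The others have levels within $O(1)$ of $\mathcal I$, and are placed in rejecting states.

Let $O_q^0$ and $O_q^1$ be the effects of the measurement $\mathcal O_q$ on $R$. For $t\ge1$, the letter $q$ maps $W_t$ into a fresh non-halting copy of $W_t\otimes\mathbb C^2$ by

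$$\psi\mapsto\sqrt{O_q^0}\,\psi\otimes|0\rangle+\sqrt{O_q^1}\,\psi\otimes|1\rangle.$$

From there, the right end marker accepts or rejects according to the last qubit. All remaining transitions go to fresh rejecting states. The number of states is at most $2^{m(\chi'+4s)+o(m)}$. Every word not of the form $xq$, with $x\in\Sigma^*$ and $1\le|x|\le m$, is rejected with certainty.

*Its average behaviour.* Fix a word $xq$ of this form, and average over the signed permutations. After step 2, the state is a mixture of the maximally mixed states of the spaces $V_k$. At level $k$, step 3 then puts $R$ in the state $e_{\sigma i}$ with probability within $1/D_k$ of $\lambda_{\sigma i}$. The next letter's steps 1 and 2 select the index $j$ with probability $|\langle g_j|e_{\sigma i}\rangle|^2$.

Thus, until the automaton halts, the successive pairs $(i,j)$ can be coupled to independent pairs with distributions $\lambda_{\sigma i}|\langle g_j|e_{\sigma i}\rangle|^2$, where $\sigma=x_t$. The coupling fails with probability $O(m2^{-sJ})=o(1)$. These are the distributions of Nussbaum and Szkoła [16], and they satisfy

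$$\sum_{i,j}\lambda_{\sigma i}|\langle g_j|e_{\sigma i}\rangle|^2\log\frac{\lambda_{\sigma i}}{\tau_j}=S(\rho_\sigma\|\tau).$$

Up to an additive constant, the level is therefore $2J$ plus a sum of independent bounded increments $k_j^+-k_{\sigma i}^-$, each with mean in $[0,\chi'/s+4]$. By Hoeffding's inequality, it leaves $\mathcal I$ with probability at most $2m\exp(-\Omega(m^{1/3}))$. After the last letter $\sigma$ of $x$, the state of $R$ is within $o(1)$ of $\rho_\sigma$ in trace norm. The average success probability is at least $p'-o(1)$, uniformly in $xq$.

*Removing the randomness.* We use Newman's sampling argument [15]. There are $2^{O(m)}$ words $xq$. By Hoeffding's inequality and the union bound, some list of $O(m)$ of these automata has average success at least $p$ on every such word. Take their direct sum, and let the left end marker prepare a uniform superposition of their initial states. This is a QFA for $L_n(f)$ with at most $2^{m(\chi'+4s)+o(m)}$ states. Since $s$ was arbitrary, the first statement follows.

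For a diagonal encoding, take $g_j$ and $e_{\sigma i}$ from the standard basis, and use permutations without signs. The letters of $\Sigma$ then act by permutations of the states. The measurement and the initial superposition become random choices among fresh states. Each transition matrix is now specified on some columns, with column sums 1 and row sums at most 1. Spreading each row's deficit evenly over the remaining columns makes it doubly stochastic. The analysis is unchanged. ∎

Lemmas 5.1 and 5.2 give Theorem 1.3.

## 6 A gap between quantum and classical automata

The next two lemmas prove Theorem 1.4. The first needs only one qubit.

**Lemma 6.1.** *Let $\Sigma$ and $\Gamma$ be copies of $\{0,1,2\}$, and let $f(\sigma,q)=1$ exactly when $\sigma=q$. Then $\chi_{0.55}(f)<0.0138$ and $c_{0.55}(f)>0.0140$.*

**Proof.** Here $\beta=1/10$. With $X$ and $Z$ the Pauli matrices, put

$$N_j=\cos(2\pi j/3)\,Z+\sin(2\pi j/3)\,X,\qquad \rho_\sigma=\tfrac12\big(I+\tfrac4{29}N_\sigma\big),\qquad A_q=\tfrac{29}{30}N_q-\tfrac1{30}I.$$

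Then $\|A_q\|\le1$. Also, $\operatorname{tr}(A_q\rho_\sigma)$ is $1/10$ if $\sigma=q$, and $-1/10$ otherwise. So the measurements $\frac12(I\pm A_q)$ succeed with probability $0.55$. Taking $\tau=I/2$, the capacity is at most $1-H(33/58)=0.01376\ldots$

Now consider a diagonal encoding. Let $\sigma$ be uniform, let $Y$ be the classical message, and let $a_q(Y)\in[-1,1]$ be the expected answer to $q$, written as a sign. The score

$$g(\sigma,a)=\tfrac12a_\sigma-\tfrac14\sum_{q\ne\sigma}a_q$$

satisfies $\mathbb E\,g(\sigma,a(Y))\ge1/10$.

For $\lambda>0$, the function $a\mapsto\frac13\sum_\sigma e^{\lambda g(\sigma,a)}$ is convex, so its maximum over $[-1,1]^3$ is attained at a vertex. At a vertex, the three scores are either all zero or a permutation of $\pm(1,-\frac12,-\frac12)$. Since $\sinh\lambda\ge2\sinh(\lambda/2)$, the maximum is $\frac13(e^\lambda+2e^{-\lambda/2})$. The variational formula for relative entropy gives

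$$I(\sigma:Y)\,\ln2\ \ge\ \frac\lambda{10}-\ln\frac{e^\lambda+2e^{-\lambda/2}}3.$$

At $\lambda=\frac23\ln\frac43$, this reads $I(\sigma:Y)\ge0.4\log1.2+0.6\log0.9=0.01401\ldots$ ∎

Gavinsky [8] constructed total Boolean functions $f_\ell$ on $\ell$ input bits whose bounded-error one-way communication complexity is $O(\sqrt\ell)$ for quantum protocols and $\Omega(\ell)$ for randomized protocols. Public coins change these quantities by only $O(\log\ell)$, up to constant factors [15]. We take $\Sigma$ to be the sender's inputs and $\Gamma$ the receiver's.

**Lemma 6.2.** *For fixed $1/2<p<1$, we have $\chi_p(f_\ell)=O(\sqrt\ell)$ and $c_p(f_\ell)=\Omega(\ell)$.*

**Proof.** Repeating the quantum protocol a constant number of times gives an encoding with success $p$ on $O(\sqrt\ell)$ qubits. Its capacity is at most the number of qubits.

For the classical bound we use standard message compression (see [12]). A diagonal encoding of capacity $c$ gives distributions $P_\sigma$ and $\tau$ with $S(P_\sigma\|\tau)\le c$. Under $P_\sigma$, the positive part of $\log(P_\sigma/\tau)$ has mean at most $c+1$. Put $\epsilon=\beta/8$ and $L=(c+1)/\epsilon$. By Markov's inequality, the set

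$$G_\sigma=\{y : P_\sigma(y)\le2^L\tau(y)\}$$

has $P_\sigma$-probability at least $1-\epsilon$.

Let the players share $O(2^L\log(1/\epsilon))$ independent samples from $\tau$. The sender keeps each sample $y\in G_\sigma$ with probability $P_\sigma(y)/(2^L\tau(y))$, and sends the index of the first one kept. This takes $O(c+1)$ bits, and the selected sample is within $2\epsilon$ of $P_\sigma$ in total variation. The receiver succeeds with probability at least $1/2+\beta/4$. After constant amplification, this is a bounded-error public-coin protocol of cost $O(c+1)$. Hence $c=\Omega(\ell)$. ∎

## 7 Some remarks

For $L_n$ itself, QFAs and classical reversible automata have the same optimal size up to a constant factor. Theorem 3.1 covers both. In Section 4.2, a classical automaton can replace the special basis of $B_u$ by a uniformly random move within $B_u$, which makes (5) exact. What our construction shows is that a unitary automaton does equally well without fresh randomness.

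The bases in Section 4.2 come from the probabilistic method. We do not know an explicit family of optimal automata. We also do not determine how the constants in Theorem 1.1 behave when $p$ tends to $1/2$ or to $1$ with $n$.

Theorem 1.3 leaves a factor $2^{o(n)}$ undetermined. It would be interesting to know whether this factor is always polynomial, as it is for $L_n$, and whether there is a similar formula for the words of length at most $n$ in an arbitrary regular language.
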